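# When can a team that learns its sensory function come to rest? An exact criterion and the optimal settling rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $N$ agents must cover a planar region according to an unknown sensory function, drawn from a Gaussian random field. Each agent takes noisy measurements only where it stands, so a team that converges stops receiving data from almost all of the region. We determine when the agents can nevertheless converge to a centroidal Voronoi configuration of the true function. For a class of kernels containing the standard radial ones, this is possible if and only if the logarithmic integral of the spectral density diverges. If the integral is finite, as for all Matérn kernels, every policy fails almost surely. If it diverges, Lloyd's algorithm with a perturbation proportional to the largest posterior standard deviation succeeds almost surely, and a variant does so with finite total travel. We also find the best rate over all policies and show that the same algorithm attains it. For the Gaussian kernel the rate is $\exp\big(-(1+o(1))\sqrt{\omega_N\log t\,\log\log t/8}\,\big)$, where $\omega_N$ is the Waldschmidt constant of $N$ generic points of the plane.

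## I. Introduction

Teams of autonomous vehicles are used to watch over areas too large for a single sensor. Motion consumes energy, so one usually wants the vehicles to reach good stations and remain there.

Coverage control formalizes this task. A sensory function weights the points of the region, and good stations are the generators of a centroidal Voronoi partition. When the function is known, they are computed by Lloyd's algorithm [2], [3], which was brought to robotic networks in [4].

When the function is unknown, the agents must also learn it. The adaptive law of [5] treats a parametric model with noiseless measurements. Carron, Todescato, Carli, Schenato and Pillonetto [1] model the function as a Gaussian random field observed in noise. Their agents explore until the posterior variance is small, and then run Lloyd's algorithm on the frozen estimate. They thus approach the centroidal configurations of that estimate, which need not be those of the true function. Later work obtains consistent estimates [6] or sublinear regret [7]–[9] by continuing to explore. Such guarantees allow the agents to leave their stations infinitely often. Convergence of the positions is proved in [10], for agents on a line that can sample away from where they stand. To our knowledge, it has not been determined whether any policy in the model of [1] makes the agents themselves converge to a correct configuration.

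This paper answers that question with two results.

* **Criterion (Theorem 4).** Such convergence is possible exactly when a logarithmic integral of the spectral density diverges. Otherwise a team can identify a correct configuration only by returning to every part of the region forever.
* **Optimal rate (Theorem 5).** Convergence is never polynomially fast. For spectral densities decaying like $e^{-|\xi|^p}$ with $p>1$, we find the optimal rate, including the constant in the exponent. An algorithm with no tuning parameters attains it.

Several earlier ideas enter the analysis. Vazquez and Bect [11] showed that, for spectral densities bounded below by an inverse polynomial, the posterior variance vanishes only on the closure of the sampled points. They and Yarotsky [12] showed that this fails for analytic kernels, and [12] gives precise variance estimates for noiseless data on a line. That analyticity can prevent incomplete learning was noticed, for noiseless experimentation, in [13]. Vanishing excitation is a standard device of adaptive control [14], and controlling exploration by the maximal posterior variance is taken from [1]. Our criterion uses classical results of Levinson and Ingham [15], [16]. The rate uses a variant of the several-variable Schwarz lemmas of transcendence theory [17], [18].

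Section II contains preliminaries and Section III states the problem. Section IV presents the algorithm. Section V states both results and proves the criterion, and Section VI applies them to common kernels. Conclusions follow, and the Appendix proves the rate.

## II. Mathematical preliminaries

Let $\mathcal X\subset\mathbb R^2$ be a compact convex polygon of area $|\mathcal X|>0$. We choose units so that it lies in the unit disc. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are taken on $\mathcal X$. The letter $C$ denotes positive constants that may change from line to line and, in pathwise arguments, may depend on the sample path.

Let $\mathcal D\subset\mathbb R^{2N}$ be the set of configurations $x=(x_1,\dots,x_N)$ of distinct points, and let $\mathcal D_{\mathcal X}=\mathcal D\cap\mathcal X^N$. The Voronoi cells are
$$V_i(x)=\{q\in\mathcal X:|q-x_i|\le|q-x_j|\text{ for all }j\}.$$
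For continuous $f$, the coverage function and its gradient $G$ on $\mathcal D$ are [3], [4]
$$H(x;f)=\int_{\mathcal X}\min_i|q-x_i|^2f(q)\,dq,\qquad G_i(x;f)=2\int_{V_i(x)}(x_i-q)f(q)\,dq .$$
Near a point of $\mathcal D$, the bisectors depend in a Lipschitz way on $x$. Hence, on a neighbourhood of that point,
$$|G(x;f)-G(x';f)|\le C\|f\|_\infty|x-x'|.\tag{1}$$

For $f>0$ and $x\in\mathcal D_{\mathcal X}$, let $m_i(x;f)$ and $T_i(x;f)$ be the mass and the centroid of $V_i(x)$. Then $G_i=2m_i(x_i-T_i)$. The set of centroidal configurations is
$$\mathcal C(f)=\{x\in\mathcal D_{\mathcal X}:G(x;f)=0\}.$$
We call a positive continuous $f$ *regular* if each $z\in\mathcal C(f)$ has a neighbourhood on which $|x-z|\le C|G(x;f)|$.

### A. Lloyd's algorithm with a varying density

A Lloyd step replaces $x$ by $T(x;f)$. It preserves $\mathcal D_{\mathcal X}$, because each centroid is interior to its cell. Nondegeneracy and convergence for a fixed density are studied in [19], [20]. We need a version in which the density changes.

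**Proposition 1.** *Let $f$ be regular. Then $\mathcal C(f)$ is finite. Let $f_t$ be positive continuous functions converging uniformly to $f$, let $c_0\in\mathcal D_{\mathcal X}$, and put $c_t=T(c_{t-1};f_t)$. Then $c_t$ converges to some $z\in\mathcal C(f)$.*

*If moreover $\|f_t-f\|_2=O(\varepsilon_t)$, where $\varepsilon_t>0$ is nonincreasing and $\varepsilon_{t+1}/\varepsilon_t\to1$, then $|c_t-z|=O(\varepsilon_t)$.*

*Proof.* We omit the argument $f$. Put
$$\Delta(x)=\sum_im_i(x)|x_i-T_i(x)|^2,\qquad h_t=H(c_t),\qquad e_t=|c_{t+1}-T(c_t)|.$$
Bound $h_{t+1}$ above by assigning the old cell $V_i(c_t)$ to the new point $c_{i,t+1}$. The parallel axis identity gives
$$h_{t+1}\le h_t-\Delta(c_t)+Ce_t^2.\tag{2}$$
Also
$$T_i(x;f_t)-T_i(x)=\frac1{m_i(x;f_t)}\int_{V_i(x)}(q-T_i(x))(f_t-f)\,dq.\tag{3}$$
This has modulus at most $2\|f_t-f\|_\infty/\min f_t$, so $e_t\to0$.

We first claim that if $x^n\to z\in\mathcal X^N$ and $\Delta(x^n)\to0$, then $z\in\mathcal C(f)$. By continuity it suffices to exclude coincident points in $z$.

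Suppose that a group of at least two generators has a common limit. For large $n$ their cells cover a fixed neighbourhood of that limit in $\mathcal X$. Along a subsequence, one of these cells, say $V_i(x^n)$, therefore has mass at least some $m_0>0$. Let $j\ne i$ belong to the group. The cell lies on one side of the bisector of $x_i^n$ and $x_j^n$. A strip of width $w=m_0/(4\|f\|_\infty)$ carries mass at most $m_0/2$, so the centroid is at distance at least $w/2$ from the bisector. The distance of $x_i^n$ from the bisector tends to zero. This contradicts $\Delta(x^n)\to0$ and proves the claim.

By the claim, $\mathcal C(f)$ is compact. By regularity it is discrete, so it is finite.

Let $a\notin H(\mathcal C(f))$. The claim gives $\eta>0$ such that $\Delta(x)\ge\eta$ whenever $|H(x)-a|\le\eta$. By (2), for large $t$, $h_t\le a$ implies $h_{t+1}\le a$. No such $a$ can thus lie strictly between $\liminf h_t$ and $\limsup h_t$, so $h_t$ converges.

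Now (2) gives $\Delta(c_t)\to0$, so all limit points of $c_t$ belong to $\mathcal C(f)$. The masses are bounded below near $\mathcal C(f)$, hence $|c_{t+1}-c_t|\to0$. Since $\mathcal C(f)$ is finite, $c_t$ converges to one of its points $z$.

For the rate, (3) and the lower bound on the masses give $e_t=O(\varepsilon_t)$. Put $D_t=h_t-H(z)$. For large $t$, (1) and regularity give
$$|D_t|\le C|c_t-z|^2,\qquad |c_t-z|^2\le C\Delta(c_t).$$
So there are $b\in(0,1)$ and $B>0$ such that, for large $t$,
$$D_{t+1}\le D_t-b|D_t|+B\varepsilon_t^2 .$$
The positive parts satisfy $D_{t+1}^+\le(1-b)D_t^++B\varepsilon_t^2$. Since $\varepsilon_{t+1}/\varepsilon_t\to1$, this gives $D_t^+=O(\varepsilon_t^2)$. If $D_t<-B\varepsilon_t^2/b$ at some large $t$, induction gives $D_s\le D_t<0$ for all $s\ge t$, contradicting $D_s\to0$. Thus $D_t=O(\varepsilon_t^2)$. Finally (2) gives $\Delta(c_t)=O(\varepsilon_t^2)$, and the rate follows. ∎

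### B. The Waldschmidt constant

For $z\in\mathcal D$, let $\alpha(z,m)$ be the least degree of a nonzero polynomial in two variables that vanishes to order at least $m$ at every $z_i$. Real and complex coefficients give the same number. Set
$$\omega(z)=\inf_{m\ge1}\frac{\alpha(z,m)}m,\qquad \omega_N=\inf_{m\ge1}\ \max_{z\in\mathcal D}\frac{\alpha(z,m)}m .$$
The condition $\alpha(z,m)>d$ says that a matrix with entries polynomial in $z$ has full column rank. For each $m$, the maximum is therefore attained everywhere outside the zero set of a nonzero polynomial. Consequently
$$\omega(z)\le\omega_N\ \text{ for all }z,\ \text{ with equality outside a Borel null set }\mathcal Z\subset\mathbb R^{2N}.\tag{4}$$

The first values are classical (see [18, §1.1]).

| $N$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $\omega_N$ | 1 | 1 | 3/2 | 2 | 2 | 12/5 | 21/8 | 48/17 | 3 |

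For $N\ge10$, the equality $\omega_N=\sqrt N$ follows from Nagata's conjecture. Nagata proved the conjecture for perfect squares [21]. A general proof, released by OpenAI in 2026, is presented and checked in [22]. Our proofs do not use any of these values.

## III. Problem formulation

The sensory function $\mu$ is a zero-mean Gaussian random field with covariance
$$K(q,q')=\int_{\mathbb R^2}e^{\mathrm i\xi\cdot(q-q')}S(\xi)\,d\xi,\qquad K(q,q)=\lambda\in(0,\infty).$$

**Assumption 2.** *There is a nonincreasing $g:(0,\infty)\to[0,\infty)$ such that $C^{-1}g(|\xi|)\le S(\xi)\le Cg(|\xi|)$, and $g(R)=O(R^{-2-a})$ as $R\to\infty$ for some $a>0$.*

This assumption holds throughout. It makes $K$ Hölder continuous, so we may take $\mu$ continuous. The *logarithmic integral* of the kernel is
$$I(K)=\int_1^\infty\log^+\frac1{g(R)}\,\frac{dR}{R^2}\in[0,\infty].$$
The reproducing kernel Hilbert space $\mathcal H$ consists of the real functions $f(q)=\int e^{\mathrm i\xi\cdot q}b(\xi)\,d\xi$ with $\|f\|_{\mathcal H}^2=\int|b|^2/S<\infty$.

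As in [1], the agents and a base station have the following capabilities.

* (C1) At time $t=1,2,\dots$, agent $i$ occupies $x_{i,t}\in\mathcal X$ and reports $y_{i,t}=\mu(x_{i,t})+\nu_{i,t}$. The noises are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$, independent of $\mu$.
* (C2) The base station knows $K$ and $\sigma$, stores all reports, and has a random seed independent of $\mu$ and of the noise.
* (C3) The base station can send each agent to any point of $\mathcal X$.

Let $\mathcal F_t$ be generated by the seed and the reports up to time $t$. A *policy* is any rule for which the configuration $x_{t+1}$ is $\mathcal F_t$-measurable.

Coverage requires a positive density, so statements about it are made on the event
$$\Pi=\{\min\nolimits_{\mathcal X}\mu>0\}.$$
This amounts to conditioning the prior on positivity, and $\Pi$ has positive probability. Indeed, a nonzero finite signed measure $\chi$ on $\mathcal X$ has a nonzero entire Fourier transform, so
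$$\operatorname{Var}\int\mu\,d\chi=\int|\hat\chi|^2S>0.\tag{5}$$
The support of a centred Gaussian measure on $C(\mathcal X)$ is a closed subspace, and by (5) it is the whole space.

We say that the team **settles** if $x_t$ converges to a point of $\mathcal C(\mu)$. The goal is that the team settles and that the estimate of $\mu$ converges uniformly to $\mu$. No nondegeneracy assumption on $\mu$ is needed, by the following fact.

**Proposition 3.** *Almost surely on $\Pi$, the function $\mu$ is regular and $\omega(z)=\omega_N$ for every $z\in\mathcal C(\mu)$.*

*Proof.* Fix $x^0\in\mathcal D_{\mathcal X}$. By (5), the Gaussian vector $Y=G(x^0;\mu)\in\mathbb R^{2N}$ is nondegenerate. Regression on $Y$ gives
$$\mu=\mu'+\sum_kY_k\psi_k,$$
where $\mu'$ is independent of $Y$ and the $\psi_k$ are deterministic continuous functions. The matrix $A(x)$ with columns $G(x;\psi_k)$ is the identity at $x^0$. It therefore has a bounded inverse on a small deterministic ball $B$ around $x^0$. On $B$,
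$$G(x;\mu)=A(x)\big(Y-\Phi(x)\big),\qquad \Phi(x)=-A(x)^{-1}G(x;\mu'),$$
and $\Phi$ is Lipschitz by (1).

Condition on $\mu'$. Let $E$ consist of the points of $B$ that lie in $\mathcal Z$, or at which $\Phi$ has no invertible derivative. By Rademacher's theorem and the area formula, $\Phi(E)$ is a null set. Hence $Y\notin\Phi(E)$ almost surely. (The exceptional event is the projection of a Borel set, so it is measurable after completion and Fubini's theorem applies.)

Thus every zero $z\in B$ of $G(\cdot;\mu)$ lies outside $\mathcal Z$ and has $D\Phi(z)$ invertible. The latter gives $|x-z|\le C|G(x;\mu)|$ near $z$. Countably many such balls cover $\mathcal D_{\mathcal X}$. ∎

## IV. The algorithm

We call the algorithm SEC, for *settling estimation and coverage*. It uses the posterior mean and the maximal posterior variance,
$$\hat\mu_t=\mathbb E[\mu\mid\mathcal F_t],\qquad v_t=\max_{q\in\mathcal X}\operatorname{Var}[\mu(q)\mid\mathcal F_t].$$

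> **Algorithm SEC.** Choose $c_0\in\mathcal D_{\mathcal X}$ and set $r_0=1$. For $t=1,2,\dots$:
>
> 1. **Motion and sensing.** Draw independent uniform points $U_{i,t}\in\mathcal X$. Agent $i$ moves to $x_{i,t}=(1-r_{t-1})\,c_{i,t-1}+r_{t-1}U_{i,t}$ and takes a measurement.
> 2. **Regression.** Compute $\hat\mu_t$ and $v_t$, and set $r_t=\sqrt{v_t/\lambda}$.
> 3. **Lloyd step.** Set $c_t=T\big(c_{t-1};\max\{\hat\mu_t,1/t\}\big)$.

### A. Function estimate and posterior variance

Under any policy, the likelihood is the same as if the visited points had been fixed in advance. So, given $\mathcal F_t$, the field is Gaussian, with mean and covariance
$$\hat\mu_t(q)=k_t(q)^\top(\bar K_t+\sigma^2\mathbb I)^{-1}\mathbf y_t,\qquad K(q,q')-k_t(q)^\top(\bar K_t+\sigma^2\mathbb I)^{-1}k_t(q').$$
Here $\mathbf y_t$ lists the measurements, $k_t(q)$ lists the values $K(q,x_{i,s})$, and $\bar K_t$ is the kernel matrix of the visited points.

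The posterior covariance is the reproducing kernel of $\mathcal H$ with the norm
$$\|f\|_{(t)}^2=\|f\|_{\mathcal H}^2+\sigma^{-2}\sum_{s\le t}\sum_if(x_{i,s})^2 .$$
Hence, for every continuous linear functional $\ell$ on $C(\mathcal X)$,
$$\operatorname{Var}[\ell(\mu)\mid\mathcal F_t]=\sup\{\ell(f)^2:\|f\|_{(t)}\le1\}.\tag{6}$$
In particular, $v_t$ is positive, nonincreasing and at most $\lambda$.

### B. Description of the agents' dynamics

Let $\mathcal G_t$ be generated by $\mu$ and by the noises and points $U_{i,s}$ up to time $t$. Given $\mathcal G_t$, the position $x_{i,t+1}$ is uniform on
$$\mathcal X_{i,t}=(1-r_t)c_{i,t}+r_t\mathcal X\subset\mathcal X .$$
Each agent thus explores a copy of the region contracted towards its estimated centroid. The estimate is never frozen.

## V. Convergence properties

**Theorem 4 (criterion).**

*(a) If $I(K)=\infty$, then under SEC, almost surely, $\hat\mu_t\to\mu$ uniformly and, on $\Pi$, the team settles.*

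*(b) If $I(K)=\infty$, there is a policy with the same two properties for which also $\sum_t|x_{t+1}-x_t|<\infty$ almost surely on $\Pi$.*

*(c) Let $I(K)<\infty$. Take any policy and any $\mathcal F_t$-measurable configurations $w_t\in\mathcal X^N$. Almost surely on $\Pi$, if $\operatorname{dist}(w_t,\mathcal C(\mu))\to0$, then the agents visit every disc in $\mathcal X$ infinitely often. In particular, under every policy,*
$$\Pr\big[\Pi\text{ and }\operatorname{dist}(x_t,\mathcal C(\mu))\to0\big]=0 .$$

In (c), $w_t$ may be a configuration that the base station merely recommends. So when $I(K)<\infty$, unending exploration of the whole region is needed even to identify a correct configuration.

To state the rate, put $L(t)=\sqrt{\log t\,\log\log t}$. Define the *settling exponent* of a trajectory by
$$\Gamma=\liminf_{t\to\infty}\frac{\log(1/|x_t-z|)}{L(t)}\quad\text{if }x_t\to z\in\mathcal C(\mu),$$
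and $\Gamma=0$ if the team does not settle. For a settling team, $\Gamma$ is the supremum of the $\gamma$ for which $|x_t-z|=O(e^{-\gamma L(t)})$.

**Theorem 5 (optimal rate).** *Suppose that*
$$p=\lim_{R\to\infty}\frac{\log\log(1/g(R))}{\log R}\in[0,\infty]$$
*exists, with $p=\infty$ if $g$ vanishes for large $R$. Put*
$$\beta=\max\{0,1-1/p\},\qquad \kappa=\tfrac12\sqrt{\beta\,\omega_N}.$$

*(a) Under every policy, $\Gamma\le\kappa$ almost surely on $\Pi$. If $p$ does not exist, this still holds with $\beta=1$.*

*(b) If $p>1$, then under SEC, $\Gamma=\kappa$ almost surely on $\Pi$.*

The value of $\kappa$ has a simple heuristic explanation. The prior leaves room for a polynomial component of degree $n$ with amplitude about $n^{-\beta n}$. This component can vanish to order about $n/\omega_N$ at all the stations. Agents within distance $r$ of their stations do not detect it until $t\,r^{2n/\omega_N}\approx1$. Until then it displaces the centroids by about $n^{-\beta n}$. Setting $r=n^{-\beta n}$ gives $\log(1/r)\approx\kappa L(t)$. The proof is in the Appendix.

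Theorem 4 rests on three lemmas. The first adapts classical Fourier analysis to $\mathcal H$.

**Lemma 6.** *(a) If $I(K)=\infty$ and $f\in\mathcal H$ vanishes on a segment, then it vanishes on the line containing the segment. In particular, if it vanishes on a disc, then $f=0$.*

*(b) If $I(K)<\infty$, then every disc supports a nonzero, nonnegative $f\in\mathcal H$.*

*Proof.* (a) We use Levinson's theorem [15, Ch. VII]. It says that a finite complex measure $\chi$ on $\mathbb R$ is zero if its Fourier transform vanishes on an interval and
$$\int_1^\infty\log\frac1{|\chi|([R,\infty))}\,\frac{dR}{R^2}=\infty .$$
Let $e$ be a unit vector. The function $u\mapsto f(q_0+ue)$ is the Fourier transform of the image $\chi$ of $e^{\mathrm i\xi\cdot q_0}b(\xi)\,d\xi$ under $\xi\mapsto\xi\cdot e$. Choose $\eta>0$ with $(2+a)(1-\eta)>2$. For $R\ge1$, the Cauchy–Schwarz inequality gives
$$|\chi|([R,\infty))^2\le\|f\|_{\mathcal H}^2\int_{|\xi|\ge R}S\le Cg(R)^\eta\int_{|\xi|\ge1}g(|\xi|)^{1-\eta}d\xi\le Cg(R)^\eta .$$
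Since $I(K)=\infty$, Levinson's theorem applies.

(b) We use an infinite convolution, as in [16]. Put $\psi=\log^+(1/g)$ and $n_k=\lceil\psi(2^{k+2})\rceil+k$. Since $\psi$ is nondecreasing and $I(K)<\infty$, we have $\sum_kn_k2^{-k}<\infty$.

Let $W$ be a sum of independent random vectors, of which $n_k$ are uniform on the square $[-3\cdot2^{-k},3\cdot2^{-k}]^2$ for each $k\ge k_0$. Its support is as small as we wish if $k_0$ is large. Let $\varphi$ be its characteristic function.

For $k\ge k_0$, on the set $2^k\le|\xi|_\infty<2^{k+1}$ we have $|\varphi|\le3^{-n_k}\le e^{-n_k}$ and $1/S\le Ce^{\psi(2^{k+2})}$. This set contributes at most $C4^ke^{-2k}$ to $\int|\varphi|^2/S$. Also, $1/S$ is bounded on bounded sets. The integral is therefore finite, so $W$ has a density in $\mathcal H$. Translate this density into the given disc. ∎

**Lemma 7.** *If $f=0$ is the only element of $\mathcal H$ with $\sum_{t,i}f(x_{i,t})^2<\infty$, then $v_t\to0$. If a policy makes $v_t\to0$ almost surely, then $\hat\mu_t\to\mu$ uniformly almost surely.*

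*Proof.* Suppose $v_t\ge\eta>0$ for all $t$. By (6), there are $f_t$ and $q_t$ with $\|f_t\|_{(t)}\le1$ and $f_t(q_t)^2\ge\eta$. Along a subsequence, $q_t\to q$ and $f_t\to f$ weakly in $\mathcal H$. Since $K(q_t,\cdot)\to K(q,\cdot)$ in norm, $f(q)^2\ge\eta$. On the other hand, every partial sum of $\sum f(x_{i,s})^2$ is at most $\sigma^2$. This contradicts the hypothesis.

For the second statement, $\hat\mu_t=\mathbb E[\mu\mid\mathcal F_t]$ converges almost surely in $C(\mathcal X)$, by the convergence theorem for conditional expectations of an integrable Banach-valued variable [23]. The limit is $\mu$, because $\mathbb E\|\hat\mu_t-\mu\|_2^2\le|\mathcal X|\,\mathbb Ev_t\to0$. ∎

The third lemma gives both impossibility results. It says that the true gradient cannot become negligible compared with its posterior standard deviation.

**Lemma 8.** *Take any policy and any $\mathcal F_t$-measurable $w_t\in\mathcal X^N$. When $w_t\in\mathcal D_{\mathcal X}$, put*
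$$\tau_t=\sup\{|G(w_t;f)|_\infty:\|f\|_{(t)}\le1\}.$$
*The event that $w_t\in\mathcal D_{\mathcal X}$ for all large $t$ and $|G(w_t;\mu)|_\infty/\tau_t\to0$ has probability zero.*

*Proof.* By (5) and (6), $\tau_t>0$, and one coordinate of $G(w_t;\mu)$ is conditionally Gaussian with standard deviation $\tau_t$. Whatever its conditional mean,
$$\Pr\big[w_t\in\mathcal D_{\mathcal X},\ |G(w_t;\mu)|_\infty\le\varepsilon\tau_t\big]\le\varepsilon .$$
By Fatou's lemma, the event in question has probability at most $\varepsilon$, for every $\varepsilon>0$. ∎

*Proof of Theorem 4(a).* Lévy's conditional Borel–Cantelli lemma shows that, almost surely, the following holds for all discs $B'$ with rational centre and radius. If $\sum_t\Pr[x_{1,t+1}\in B'\mid\mathcal G_t]=\infty$, then agent 1 visits $B'$ infinitely often.

Fix such a path and suppose that $\lim r_t>0$. The sets $\mathcal X_{1,t}$ then contain discs of a fixed radius. By compactness, one disc $B$ lies in infinitely many of them. At those times, each $B'\subset B$ has conditional probability at least $|B'|/|\mathcal X|$. So every point of $B$ is a limit point of $x_{1,t}$.

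Any $f\in\mathcal H$ with $\sum_tf(x_{1,t})^2<\infty$ therefore vanishes on $B$, and is zero by Lemma 6(a). Lemma 7 gives $v_t\to0$, a contradiction.

Thus $r_t\to0$ almost surely, and $\hat\mu_t\to\mu$ uniformly by Lemma 7. On $\Pi$, Propositions 1 and 3 give $c_t\to z\in\mathcal C(\mu)$. Since $|x_{i,t}-c_{i,t-1}|\le2r_{t-1}$, also $x_t\to z$. ∎

*Proof of Theorem 4(b).* Fix a dense sequence $(u_j)_{j\ge1}$ in $\mathcal X$ and a configuration $c_0\in\mathcal D_{\mathcal X}$. The policy works in stages, and stage $k$ begins at $c_{k-1}$. With $c=c_{1,k-1}$, list the points
$$c+\theta\,k^{-2}2^{-j}(u_j-c),\qquad j\ge1,\quad\theta\in\mathbb Q\cap[0,1],$$
in a fixed order in which every pair $(j,\theta)$ occurs infinitely often.

A function of $\mathcal H$ whose values on this list are square summable vanishes on all these segments. By Lemma 6(a) it vanishes at every $u_j$, hence on $\mathcal X$, hence identically. By Lemma 7, there is a least $n\ge1$ such that measuring at the first $n$ listed points brings the maximal posterior variance below $k^{-6}$. This $n$ is known at the start of the stage, because variances do not depend on the measured values.

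Agent 1 takes these $n$ measurements segment by segment, travelling at most $4k^{-2}$, while the others wait. The stage ends at a stopping time $t_k$, and we set $c_k=T(c_{k-1};\max\{\hat\mu_{t_k},1/k\})$.

Lemma 7 gives $\hat\mu_t\to\mu$ uniformly. Moreover,
$$\mathbb E\sum_kk^4\|\hat\mu_{t_k}-\mu\|_2^2\le|\mathcal X|\sum_kk^{-2}<\infty,$$
so $\|\hat\mu_{t_k}-\mu\|_2=O(k^{-2})$ almost surely. On $\Pi$, Propositions 1 and 3 give $|c_k-z|=O(k^{-2})$ for some $z\in\mathcal C(\mu)$. The travel in stage $k$ is thus $O(k^{-2})$, which is summable, and $x_t\to z$. ∎

*Proof of Theorem 4(c).* Consider a path on which $\mu$ is regular, $\operatorname{dist}(w_t,\mathcal C(\mu))\to0$, and some disc $B\subset\mathcal X$ is visited finitely often. The set $\mathcal C(\mu)$ is finite.

For each $z\in\mathcal C(\mu)$, choose a smaller disc in $B$ that lies inside one cell $V_i(z)$ and on one side of the vertical line through $z_i$. Let $f_z\ge0$ be the function given by Lemma 6(b) for this disc. Then $G(z;f_z)\neq0$. Also $\sup_t\|f_z\|_{(t)}<\infty$, because $B$ is visited finitely often.

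By (1), $\liminf\tau_t>0$, whereas $G(w_t;\mu)\to0$. By Lemma 8 such paths form a null set. With Proposition 3, this proves the first statement.

Finally, if $x_t$ approaches the finite set $\mathcal C(\mu)$, then some disc is visited finitely often. Taking $w_t=x_t$ proves the second statement. ∎

The proof that $v_t\to0$ under SEC did not use how $c_t$ is chosen. Suppose the base station replaces the Lloyd step by a global minimization of $H(\cdot;\hat\mu_t)$. Then, when $I(K)=\infty$, uniform convergence of $\hat\mu_t$ gives $H(x_t;\mu)\to\min H(\cdot;\mu)$ almost surely.

## VI. Examples

**Example 9 (kernels that forbid settling).** The Matérn kernels, and the kernels $e^{-|q-q'|^\gamma}$ with $0<\gamma<2$, have polynomially decaying spectral densities. So $I(K)<\infty$, and no policy settles, whatever the number of agents. The same holds for $S(\xi)=e^{-|\xi|^p}$ with $0<p<1$, although the field is then infinitely differentiable. It also holds for a Gaussian kernel plus an arbitrarily small positive multiple of a Matérn kernel.

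**Example 10 (near the threshold).** Let $S(\xi)=\exp\big(-|\xi|/\log^\gamma(e+|\xi|)\big)$. Settling is possible for $\gamma=1$, although the kernel is not analytic, and impossible for $\gamma=2$. Rational quadratic kernels have exponentially decaying spectral densities. For them SEC settles, but $p=1$, so every policy has $\Gamma=0$.

**Example 11 (Gaussian kernel).** Here $p=2$ and $\kappa=\sqrt{\omega_N/8}$. This does not depend on the length scale, the noise level or the shape of $\mathcal X$. For eight agents, the number used in [1], $\kappa=\sqrt{6/17}$. For $N\ge9$, the values in Section II-B give $\kappa=N^{1/4}/\sqrt8$. Two agents have the same exponent as one, and five have the same as four.

## VII. Conclusions

Whether a team can learn its sensory function and also come to rest at correct stations depends only on the tail of the kernel's spectrum. When $I(K)<\infty$, the designer must accept either a permanent error or unending exploration of the whole region. When $I(K)=\infty$, both can be avoided, even with finite travel, but convergence is slower than any power of time.

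The results are asymptotic and assume a correct prior and a central base station. For kernels with $I(K)=\infty$ and $p=1$, Theorem 5 shows only that the optimal exponent is zero on the scale $L(t)$. Finding the right scale there, and designing a distributed version of SEC, are left open.

## Appendix: the optimal settling rate

### A. No policy is faster

We first turn polynomials into elements of $\mathcal H$ with controlled norm. Write $|P|_1$ for the sum of the absolute values of the coefficients of $P$.

**Lemma 12.** *Let $\beta'=1$, or let $p<\infty$ and $\beta<\beta'<1$. For each $n\ge1$ there is a function $\phi_n$ with $C^{-n}\le\phi_n\le1$ on $\mathcal X$ such that every real polynomial $P$ of degree at most $n$ satisfies*
$$\|P\phi_n\|_{\mathcal H}\le C^nn^{\beta'n}|P|_1 .$$

*Proof.* Choose $\theta_0\in(0,1]$ with $g(3\theta_0)>0$, and put $\theta=\theta_0n^{-\beta'}$. With $\operatorname{sinc}u=(\sin u)/u$, let
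$$\phi_n(q)=\big(\operatorname{sinc}(\theta q_1)\operatorname{sinc}(\theta q_2)\big)^{n+1}.$$
The bounds on $\mathcal X$ are clear. For $j\le n$,
$$|u^j\operatorname{sinc}^{n+1}(\theta u)|\le\theta^{-j}|\operatorname{sinc}(\theta u)|,$$
so $\|P\phi_n\|_{L^2(\mathbb R^2)}\le\pi\theta^{-n-1}|P|_1$.

The Fourier transform of $P\phi_n$ is supported in $|\xi|\le3n\theta=3\theta_0n^{1-\beta'}$. On this set $1/S\le C^n$, because either $\beta'=1$ or $p(1-\beta')<1$. Plancherel's theorem completes the proof. ∎

*Proof of Theorem 5(a).* Consider a path in $\Pi$ with $\Gamma>\kappa$. There are $z\in\mathcal C(\mu)$, $\gamma>\kappa$ and $t_0\ge16$ such that
$$|x_s-z|\le\rho_s:=e^{-\gamma L(s)}\qquad(s\ge t_0).$$
We show that this path belongs to the null event of Lemma 8 with $w_t=x_t$.

Choose $\beta'$ as in Lemma 12 and $\omega'>\omega_N$ with $\beta'\omega'<4\gamma^2$. By (4), there is a nonzero real polynomial $Q$ of degree $d$ that vanishes to order at least $m$ at every $z_i$, with $d\le\omega'm$. For large $t$, put
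$$k=\Big\lceil\frac{\log t}{4m\gamma L(t)}\Big\rceil,\qquad n=2kd+1,\qquad f(q)=(q_1-z_{1,1})\,Q(q)^{2k}\,\phi_n(q),$$
where $z_{1,1}$ is the first coordinate of $z_1$. Note that
$$k=o(L(t)),\qquad \log t=O(e^k),\qquad k\log k=(1+o(1))\frac{L(t)}{8m\gamma}.\tag{7}$$

We first bound $\|f\|_{(t)}$. On $\mathcal X$ we have $|f(q)|\le C^k|q-z_i|^{2km}$ for every $i$, and $\|f\|_\infty\le C^k$. The ratio $L(s)/\log s$ decreases for $s\ge16$. So, for $t_0\le s\le t$, we have $4km\gamma L(s)\ge\log s$, that is, $\rho_s^{4km}\le1/s$. Hence
$$\sum_{s\le t}\sum_if(x_{i,s})^2\le C^k(t_0+\log t).$$
Lemma 12 gives $\|f\|_{\mathcal H}\le C^kk^{2\beta'dk}$. By (7),
$$\|f\|_{(t)}\le\exp\Big(\Big(\frac{\beta'\omega'}{4\gamma}+o(1)\Big)L(t)\Big).\tag{8}$$

Next we bound the effect of $f$ on the gradient. The first coordinate of $G_1(z;f)$ has modulus
$$2\int_{V_1(z)}(q_1-z_{1,1})^2Q(q)^{2k}\phi_n(q)\,dq\ge C^{-k}.$$
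The inequality follows by restricting the integral to a fixed closed disc on which $(q_1-z_{1,1})Q$ has no zero. By (1), replacing $z$ by $x_t$ changes $G(z;f)$ by at most $C^k\rho_t$. This is negligible because $k=o(L(t))$. Thus $|G(x_t;f)|_\infty\ge e^{-o(L(t))}$, and (8) gives
$$\tau_t\ge\exp\Big(-\Big(\frac{\beta'\omega'}{4\gamma}+o(1)\Big)L(t)\Big).$$
On the other hand, (1) gives $|G(x_t;\mu)|\le Ce^{-\gamma L(t)}$. Since $\beta'\omega'/(4\gamma)<\gamma$, we obtain $|G(x_t;\mu)|_\infty/\tau_t\to0$. ∎

### B. Growth of entire functions

For an entire function $F\not\equiv0$ on $\mathbb C^2$, put
$$M_F(a,R)=\log\max_{|w-a|\le R}|F(w)|.$$
By Hadamard's three circles theorem, this is a nondecreasing convex function of $\log R$. Let $M_F'(a,R)$ be its right derivative with respect to $\log R$.

The next lemma is a version of the Schwarz lemma for finite sets [17], [18]. It replaces vanishing orders by growth rates at a small scale, and it allows the points to move. The passage from plurisubharmonic functions to polynomials in its proof is the method of Bombieri, Skoda and Waldschmidt.

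**Lemma 13.** *Let $z\in\mathcal D_{\mathcal X}$ and $0<\omega'<\omega(z)$. There is $\delta\in(0,1)$ such that, for every configuration $a$ with $|a-z|\le\delta$ and every entire $F\not\equiv0$,*
$$M_F'(0,1/\delta)\ge\omega'\min_iM_F'(a_i,\delta).$$

*Proof.* We use two standard facts about plurisubharmonic (psh) functions on $\mathbb C^2$.

1. Suppose a sequence of psh functions is locally uniformly bounded above and does not tend locally uniformly to $-\infty$. Then a subsequence converges in $L^1_{\rm loc}$ to a psh function $u\not\equiv-\infty$ [24, Thm. 3.2.12 and §4.1].
2. For every psh $\varphi\not\equiv-\infty$, there is a nonzero entire $P$ with $\int|P|^2e^{-\varphi}(1+|w|^2)^{-6}<\infty$ (Hörmander–Bombieri; [25, Thms. 4.4.4 and 4.4.5]).

If the lemma fails, there are $\delta_k\to0$, $a^k\to z$ and $F_k$ with
$$M_{F_k}'(0,1/\delta_k)<\omega'b_k,\qquad b_k:=\min_iM_{F_k}'(a_i^k,\delta_k)>0 .$$
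Normalize so that $M_{F_k}(0,1)=0$, and put $u_k=b_k^{-1}\log|F_k|$. By convexity,
$$u_k(w)\le\omega'\log^+|w|\qquad(|w|\le1/\delta_k).$$
The slope of $M_{F_k}(a_i^k,\cdot)$ is at least $b_k$ beyond radius $\delta_k$. So, for large $k$,
$$u_k(w)\le\omega'\log3+\log|w-a_i^k|\qquad(\delta_k\le|w-a_i^k|\le1).$$
Fact 1 gives a psh limit $u\not\equiv-\infty$. Almost everywhere, it satisfies $u(w)\le\omega'\log^+|w|$, and also $u(w)\le C+\log|w-z_i|$ near each $z_i$.

Apply fact 2 with $\varphi=2ju$, where $j\ge2$ is an integer. Then $\int|P|^2(1+|w|^2)^{-j\omega'-6}<\infty$, so $P$ is a polynomial of degree at most $j\omega'+6$. Also $|P|^2|w-z_i|^{-2j}$ is integrable near $z_i$, so $P$ vanishes there to order at least $j-1$. Therefore
$$\omega(z)\le\frac{j\omega'+6}{j-1}.$$
Letting $j\to\infty$ contradicts $\omega'<\omega(z)$. ∎

### C. The rate of SEC

For large $t$, put $n_t=\lceil\log t/\sqrt{\log\log t}\,\rceil$. Let $A_{i,s}(P)$ be the average of $P^2$ over $\mathcal X_{i,s}$. Then $A_{i,s}(P)=\mathbb E[P(x_{i,s+1})^2\mid\mathcal G_s]$.

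**Lemma 14.** *Under SEC, almost surely, the following holds for all large $t$. For every $i$ and every real polynomial $P$ with $\deg P\le n_t$ and $\|P\|_\infty\le1$,*
$$\tfrac12\sum_{s=0}^{t-1}A_{i,s}(P)\le\sum_{s=1}^tP(x_{i,s})^2+(\log t)^4 .$$

*Proof.* Fix $i$ and $P$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process
$$\exp\sum_{s=1}^t\Big(\tfrac12A_{i,s-1}(P)-P(x_{i,s})^2\Big)$$
is a supermartingale for $(\mathcal G_t)$. Its exponent thus exceeds $\frac12(\log t)^4$ with probability at most $e^{-(\log t)^4/2}$.

The polynomials in question have a $1/t$-net in the norm $\|\cdot\|_\infty$ with at most $(3t)^{(n_t+1)^2}=e^{O(\log^3t)}$ elements. Replacing $P$ by a nearest element of the net changes each of the two sums by at most 2. A union bound and the Borel–Cantelli lemma finish the proof. ∎

*Proof of Theorem 5(b).* Since $p>1$, we have $I(K)=\infty$. Fix $0<\gamma<\kappa$. Choose $\beta'\in(0,\beta)$ and $\omega'\in(0,\omega_N)$ with $4\gamma^2<\beta'\omega'$.

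*Step 1: deterministic estimates.* Put $p'=1/(1-\beta')$, so that $1<p'<p$. Then $g(R)\le e^{-R^{p'}}$ for large $R$. Every $f$ with $\|f\|_{\mathcal H}\le1$ therefore extends to an entire function with $|f(w)|^2\le\int e^{2|\xi||w|}S(\xi)\,d\xi$. Young's inequality gives
$$\log|f(w)|\le C\big(1+|w|^{1/\beta'}\big).\tag{9}$$

Apply Cauchy's estimate on the ball of radius $j^{\beta'}$. The homogeneous term of degree $j\ge1$ in the Taylor series of $f$ at the origin is then at most $C^jj^{-\beta'j}$ on $|w|\le2$. Since $n_t\log n_t/\log t\to\infty$, the Taylor polynomial $P$ of degree $n_t$ satisfies
$$\max_{|w|\le2}|f-P|\le1/t\tag{10}$$
for large $t$, uniformly in $f$.

Finally, every polynomial $\tilde P$ of degree at most $n_t$ satisfies
$$\max_{|w|\le2}|\tilde P|\le C^{n_t}\|\tilde P\|_2=t^{o(1)}\|\tilde P\|_2 .\tag{11}$$
To see this, expand $\tilde P$ in products of Legendre polynomials, orthonormal on a square inside $\mathcal X$. There are at most $(n_t+1)^2$ products, and each is bounded by $C^{n_t}$ on $|w|\le2$.

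*Step 2: a large posterior variance gives a function that is very small near the agents.* Fix a path in $\Pi$ on which Lemma 14 holds, $c_t\to z\in\mathcal C(\mu)$ and $\omega(z)=\omega_N$. Almost every path in $\Pi$ has these properties. Let $\delta$ be given by Lemma 13. We claim that
$$r_t<e^{-\gamma L(t)}\quad\text{for all large }t.\tag{12}$$

Suppose instead that $r_t\ge\rho:=e^{-\gamma L(t)}$ for arbitrarily large $t$, and take such a $t$. Then $r_s\ge\rho$ for all $s\le t$. By (6), there is $f$ with
$$\|f\|_{(t)}\le1,\qquad\|f\|_\infty\ge\sqrt\lambda\,\rho.\tag{13}$$
By (10), its Taylor polynomial satisfies $\|P\|_\infty\le\sqrt\lambda+1$ and $\sum_{s\le t}P(x_{i,s})^2\le2\sigma^2+2$ for each $i$.

Apply Lemma 14 to $P/(\sqrt\lambda+1)$ and sum over $i$. It follows that there is a time $s\in[t/2,t-1]$ with
$$A_{i,s}(P)\le C(\log t)^4/t\qquad\text{for all }i.$$
Put $a=c_s$. For large $t$ we have $|a-z|\le\delta$. Apply (11) to $\tilde P(u)=P(a_i+r_s(u-a_i))$. Since $|a_i|\le1$, this bounds $|P|$ by $t^{-1/2+o(1)}$ on the complex ball $|w-a_i|\le r_s$. Using (10) and $\rho\le r_s$, we obtain
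$$M_f(a_i,\rho)\le-\big(\tfrac12-o(1)\big)\log t\qquad\text{for all }i.\tag{14}$$

*Step 3: such a function grows too fast.* By (13) and (9), $M_f(a_i,2)\ge-\gamma L(t)-C$ and $M_f(a_i,3)\le C$. Convexity at the radii $\delta<2<3$ gives $M_f(a_i,\delta)\ge-CL(t)=-o(\log t)$. Together with (14) and convexity, this yields
$$M_f'(a_i,\delta)\ge\frac{M_f(a_i,\delta)-M_f(a_i,\rho)}{\log(\delta/\rho)}\ge(1-o(1))\frac{\log t}{2\gamma L(t)} .$$

Now take $R=(\log t)^{\beta'/2}$. By (9), $M_f(0,R)=O(\sqrt{\log t})=o(L(t))$ from above. By (13), $M_f(0,1/\delta)\ge-\gamma L(t)-C$. Convexity and Lemma 13 give
$$(\gamma+o(1))L(t)\ \ge\ M_f(0,R)-M_f(0,1/\delta)\ \ge\ M_f'(0,1/\delta)\log(\delta R)\ \ge\ (1-o(1))\frac{\beta'\omega'}{4\gamma}L(t).$$
This contradicts $4\gamma^2<\beta'\omega'$ and proves (12).

*Step 4: from the variance to the positions.* Given $\mathcal F_t$, each $\mu(q)-\hat\mu_t(q)$ is a centred Gaussian variable with variance at most $v_t$. Jensen's inequality gives
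$$\mathbb E\Big[\exp\Big(\frac{\|\mu-\hat\mu_t\|_2^2}{4|\mathcal X|v_t}\Big)\,\Big|\,\mathcal F_t\Big]\le\sqrt2 .$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely $\|\mu-\hat\mu_t\|_2^2\le8|\mathcal X|v_t\log t$ for all large $t$.

Fix $0<\gamma'<\gamma$ and put $\varepsilon_t=e^{-\gamma'L(t)}$. By (12), $\|\mu-\hat\mu_t\|_2=O(\varepsilon_t)$. On $\Pi$ we have $\max\{\hat\mu_t,1/t\}=\hat\mu_t$ for large $t$, so Proposition 1 gives $|c_t-z|=O(\varepsilon_t)$. Therefore
$$|x_t-z|\le|c_{t-1}-z|+2\sqrt N\,r_{t-1}=O(\varepsilon_t),$$
and $\Gamma\ge\gamma'$. Letting $\gamma'$ and $\gamma$ increase to $\kappa$ gives $\Gamma\ge\kappa$ almost surely on $\Pi$. Part (a) gives equality. ∎
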